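\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\capa}{\mathit{cap}}
\newcommand{\len}{\mathit{len}}
\newcommand{\load}{\mathit{load}}
\newcommand{\slots}{\mathit{slots}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Approximating Virtual Cluster Embedding\\ with Replica Selection in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
To embed a virtual cluster with replica selection, one places virtual machines, chooses a replica of every data chunk, and routes both the chunks and the all-to-all traffic between the machines. Minimizing the footprint (the total reserved bandwidth) under link capacities is NP-hard already in trees of height three.

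We give approximation algorithms for arbitrary undirected networks. Suppose that each machine processes at most one chunk, and let $W$ be the bandwidth requested per machine. For every fixed $\eps>0$, a randomized polynomial-time algorithm finds an embedding whose footprint is within an absolute constant factor of the best feasible one, and which loads each link to at most $1+\eps$ times its capacity plus $2W$. The load bound also holds with several chunks per machine.

In quasi-polynomial time, and with one chunk per machine, the footprint factor improves to $1+\eps$, while the additive term grows to $O_\eps(W\log N)$ on $N$ vertices. In polynomial time, an additive term of order $W$ is necessary unless $\mathrm{NP}=\mathrm{RP}$, and a footprint factor below two would refute the randomized Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

A batch-processing job in a datacenter uses the network twice. Its virtual machines first fetch their input from a replicated file system, and later exchange intermediate results with each other. A provider who promises predictable running times must reserve bandwidth for both purposes~\cite{oktopus}. How much it reserves depends on where the machines run, which replicas they read, and how the traffic is routed.

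Fuerst, Pacut and Schmid~\cite{fps15} formalized this as virtual cluster embedding with replica selection. They showed that minimizing the footprint is NP-hard in trees of height three, even with two replicas per chunk. This leaves open how close to the optimum an efficient algorithm can get. The question is harder outside trees, where routing is part of the problem. The usual way to pass from trees to general networks is a hierarchical decomposition~\cite{raecke}, which loses at least a logarithmic factor in bandwidth. Even without data chunks, the best published congestion bound we know for placing a uniform clique in a general network is polylogarithmic~\cite{blnz}.

\textbf{Our Contributions.} We show that in undirected networks the footprint can be approximated with little extra bandwidth. Let $N$ be the number of vertices and $W$ the bandwidth requested per machine (defined in Section~\ref{sec:model}). Suppose that some embedding respects all capacities and has footprint at most $F$. With at most one chunk per machine, we prove the following for every fixed $\eps>0$.
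\begin{enumerate}
\item In randomized polynomial time one can find an embedding of footprint $O(F)$ with load at most $(1+\eps)\capa(e)+2W$ on every link $e$ (Theorem~\ref{thm:main}). The constant in $O(F)$ does not depend on $\eps$.
\item In randomized quasi-polynomial time one can reach footprint $(1+\eps)F$ with loads $(1+\eps)\capa(e)+O_\eps(W\log N)$ (Theorem~\ref{thm:quasi}).
\item Under standard complexity assumptions, the additive term of the first result is optimal up to a constant factor for small $\eps$, and the second result cannot be obtained in polynomial time (Theorem~\ref{thm:hard}).
\end{enumerate}
The first load bound holds for any number of chunks per machine. When all capacities are at least $2W/\eps$, it exceeds them by a factor of at most $1+2\eps$. Our embeddings use a single path per virtual link, although the embedding we compare with may split its traffic.

\section{Model}\label{sec:model}

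We use the model of~\cite{fps15}, with a general graph in place of the tree.

\subsection{Background and Practical Motivation}

A Clos network behaves like a tree as long as parallel routes can be treated as one aggregate link. Failures and reservations of other tenants destroy this symmetry, and expander-based or wide-area networks do not have it to begin with. We therefore make no assumption on the topology. Our bounds are strongest when a physical link is much faster than the guarantee sold to one machine.

\subsection{Fundamental Parts}

\textbf{\emph{The Substrate Network.}} The substrate is a connected simple undirected graph $H=(V,E)$ with $N\ge2$ vertices. Link $e$ has a capacity $\capa(e)>0$, shared by both directions, and a length $\len(e)>0$. Vertex $v$ can host an integer number $\slots(v)\ge0$ of machines. In~\cite{fps15}, $H$ is a tree with unit lengths and one slot per leaf.

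\textbf{\emph{The Input Data.}} There are $\tau\ge0$ chunk types. Each has replicas on a given nonempty set of vertices, of any size.

\textbf{\emph{The Virtual Network.}} There are $n$ virtual machines, called \emph{nodes}. The number $n$ is given in unary, and we may assume $\slots(v)\le n$. An \emph{embedding} places the nodes in distinct slots, selects one replica of each chunk type, and assigns it to a node. A node receives at most $m\ge1$ chunks and may stay idle. The reductions of~\cite{fps15} need only $m=1$.

The embedding routes bandwidth $b_1\ge0$ from each selected replica to its node, and bandwidth $b_2>0$ between each unordered pair of nodes (the \emph{inter-connect}). These flows may be split. If none is, the embedding is \emph{single-path}. The traffic of one node is at most
\[
W=mb_1+nb_2 .
\]

\subsection{Optimization Objective}

Let $\load(e)$ be the total bandwidth of both kinds routed over $e$. An embedding is \emph{feasible} if $\load(e)\le\capa(e)$ for all $e$. Its \emph{footprint} is $\sum_e\len(e)\load(e)$.

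\subsection{Decision problem}

An instance $I$ includes a threshold $F>0$. It is \emph{positive} if it has a feasible embedding of footprint at most $F$. We state our guarantees for positive instances; the usual geometric search over $F$ gives the optimization version. All numbers are rational, and $|I|$ denotes the input size.

\section{Approximation of the problem in general networks}\label{sec:main}

Describe a placement by the distribution $x$ of the location of a random node. Chunk transport is linear in $x$. The inter-connect demand is the product $x\otimes x$, so even the fractional problem is not convex.

We keep an estimate $w$ of the optimal placement $\pi$, and solve a linear program that describes the problem well near $w$. If it has no good solution, its dual is a metric in which $w$ and $\pi$ look different. Distances from a typical point of $\pi$ then give a test that moves $w$ closer to $\pi$, and this can happen only $O_\eps(\log N)$ times. Guessing that point among all $N$ vertices each time would take quasi-polynomial time. The main work is to find a substitute for it, using a constant number of guessed bits per test on average.

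Fix $\eps\in(0,1/2]$ and put
\[
\delta=\frac1{\lceil1000/\eps\rceil},\qquad R=\frac1\delta,\qquad p=\frac\delta6,\qquad \zeta=\frac{\delta^4}{16},\qquad\Gamma=250 .
\]
We measure bandwidth in units of $B=b_2n^2/2$, and set $u_e=\capa(e)/B$ and $c_e=B\len(e)/(20F)$. To \emph{route} a matrix $D$ is to send $D(v,v')$ units for every ordered pair $(v,v')$. For a function $d$ on $V\times V$ and distributions $x,x'$, we write $d(x,x')=\sum_{v,v'}x(v)x'(v')d(v,v')$. For $g\in\mathbb R_{\ge0}^E$, let
\[
\vol(g)=\ip ug,\qquad \nu_g(v)=\tfrac12\sum_{e\ni v}u_eg_e .
\]
Thus $\nu_g$ is a measure on $V$ of mass $\vol(g)$. Let $\rho_g$ be the shortest-path metric for the lengths $c+g$, and let $\Ball_g(z,r)$ be its closed ball of radius $r$ around $z$.

\medskip
\textbf{Construction.} The algorithm has five parts.

\begin{enumerate}
\item \emph{Linear Program.} Let $Q$ be the set of pairs $(x,t)$, where $x$ is a distribution on $V$ with $nx(v)\le\slots(v)$ and $t\in\mathbb R^E_{\ge0}$, for which the following fractional \emph{chunk flow} exists. Each chunk type injects one unit in total at its replicas, vertex $v$ absorbs at most $mn\,x(v)$, and $b_1$ times the flow on $e$ is at most $Bt_e$.

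Let $w$ be a distribution on $V$. A pair $(x',D)$ is \emph{admissible} if $x'$ is a distribution, $D$ is a nonnegative symmetric matrix with row sums $x'$, and
\[
D(v,v')\le(1+7\delta)\,x'(v)\,w(v')\qquad\text{for all }v,v'.
\]
The program $\LP(w)$ chooses $(x,t)\in Q$, an admissible $(x',D)$, a single-commodity flow from $x$ to $x'$ with link loads $f^1$, and a routing of $D$ with link loads $f^2$. It minimizes $\lambda$ subject to
\begin{equation}\label{eq:lp}
t+2f^1+f^2\le\lambda u,\qquad\ip c{t+2f^1+f^2}\le\lambda\Gamma .
\end{equation}
It has polynomial size and is solvable whenever $Q\neq\emptyset$. We \emph{accept} $w$ if the optimum is at most $1+500\delta$, and \emph{reject} it otherwise.

\item \emph{Prices.} If $w$ is rejected, take optimal Lagrange multipliers $y\ge0$ and $\kappa\ge0$ for~\eqref{eq:lp}, and $2\psi\in\mathbb R^V$ for the conservation constraints of the flow from $x$ to $x'$. Let $d$ be the shortest-path pseudometric for $\ell=y+\kappa c$. The Lagrangian is bounded below in $\lambda$ and in that flow, so $\vol(y)+\Gamma\kappa=1$ and $\psi$ is $1$-Lipschitz for $d$. By strong duality, all $(x,t)\in Q$ and all admissible $(x',D)$ satisfy
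\begin{equation}\label{eq:dual}
\ip\ell t+2\ip\psi{x-x'}+\ip dD>1+500\delta .
\end{equation}
Add a constant to $\psi$ so that $0$ is a median of $\psi$ under $w$. Let $\bar\psi$ be $\psi$ clipped to $[-R,R]$, and let $\bar d=\min\{d,R\}$.

\item \emph{Step.} A step takes $w$ and a second distribution $\sigma$. If $w$ is accepted, the entire search \emph{stops} and returns the solution of $\LP(w)$. Otherwise, the step draws $z$ with probability proportional to $\sigma+\nu_y$, and chooses $h$ uniformly among the three \emph{tests}
\[
h_1(v)=\sum_{v'}w(v')\bar d(v,v'),\qquad h_2(v)=-\bar\psi(v),\qquad h_3(v)=\bar d(v,z).
\]
It multiplies $w(v)$ by $(1+\delta^4/4)^{-\lfloor2h(v)/\delta\rfloor}$, normalizes $w$, and reports $y$.

\item \emph{Round.} A round takes $w$, a distribution $\omega$, and an integer \emph{scale} $s$. Put $k=\lfloor s/\log_2(1/p)\rfloor$ and $g=0$. The round performs $2^{3s+3}$ \emph{trials}. Trial $i$ draws $z$ from $\omega$ and lets $\sigma$ be $\omega$ conditioned on $\Ball_g(z,24)$. It applies $k$ steps with this $\sigma$ to a fresh copy of $w$, and calls the result $w_i$. For each $y$ reported by these steps, it adds $y/\delta$ to $g$.

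\item \emph{Search.} Let $s_1$ be the least power of two that is at least $\max\{128,2\log_2(1/p)\}$. Let $s_0$ be the least power of two that is at least $\max\{s_1,\log_2N\}$. Start with $s=s_0$ and with $w,\omega_0,\omega$ uniform on $V$. While $s>s_1$, perform a round and then one of three moves, chosen uniformly.
\begin{itemize}
\item \emph{Learn:} replace $w$ by $w_i$ for a uniformly random $i$.
\item \emph{Focus:} draw $z$ from $\omega_0$, multiply $\omega$ by $2^s$ on $\Ball_g(z,8)$, and normalize.
\item \emph{Descend:} set both $\omega_0$ and $\omega$ to $\nu_g/\vol(g)$, and halve $s$. Abort if $g=0$.
\end{itemize}
Abort also if the scales of the completed rounds add up to more than
\[
S=\lceil2\zeta^{-1}\log_2(1/p)\ln N\rceil+6300\,s_0 .
\]
Once $s=s_1$, apply $\lfloor\zeta^{-1}\ln N\rfloor+1$ final steps to $w$, all with $\sigma=\omega_0$.
\end{enumerate}

\textbf{Proof of correctness of construction.} Fix a feasible embedding of footprint at most $F$, with its flows decomposed into simple paths. Let $\pi$ be its placement distribution and $Bt^*$ its chunk loads, so that $(\pi,t^*)\in Q$. Choose two nodes independently and uniformly, and let $a,a'$ be their locations. Draw a path $P$ from $a$ to $a'$ according to their flow; it is trivial if $a=a'$. Then $a$ and $a'$ are independent with law $\pi$, and
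\begin{equation}\label{eq:ref}
\Pr[e\in P]+t^*_e\le u_e,\qquad\E\,c(P)+\ip c{t^*}\le\tfrac1{20}.
\end{equation}
Call $P$ \emph{short} if $c(P)\le1$. This has probability at least $19/20$.

A step \emph{succeeds} if it lowers $\KL(\pi\|w)=\sum_v\pi(v)\ln(\pi(v)/w(v))$ by at least $\zeta$. This quantity is nonnegative, and initially at most $\ln N$. Say that $\sigma$ is \emph{$\beta$-anchored} for $y$ if every $A\subseteq V$ with $\pi(A)\ge9/10$ satisfies
\[
(\sigma+\nu_y)(A^+)\ge\beta,\qquad\text{where }A^+=\bigcup_{v\in A}\Ball_{y/\delta}(v,36).
\]
The Learning Lemma (Lemma~\ref{lem:learn}) shows that a step with such a $\sigma$ succeeds with probability at least $\beta/6$, provided $\beta\le\delta$. Here we show how the search obtains anchored distributions.

Define the \emph{center} of radius $r$ as
\[
C_r(g)=\{z:\pi(\Ball_g(z,r))>1/2\}.
\]
It can only shrink when $g$ grows. Two balls of mass above $1/2$ intersect, so
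\begin{equation}\label{eq:center}
C_r(g)\subseteq\Ball_g(z,2r)\subseteq C_{3r}(g)\qquad\text{for every }z\in C_r(g).
\end{equation}
Similarly, $C_{36}(y/\delta)\subseteq A^+$ whenever $\pi(A)\ge9/10$. Hence $\sigma$ is $\delta$-anchored for $y$ if $\sigma(C_{36}(y/\delta))\ge1/2$. For $s\ge s_1$, our parameters give
\begin{equation}\label{eq:par}
p^k\ge2^{-s},\qquad s\le2k\log_2(1/p),\qquad\vol(g)\le2^{3s+3}k/\delta\le2^{4s}.
\end{equation}

\begin{lemma}\label{lem:round}
With probability at least $1/2$, a round is \emph{good}, meaning that one of the following holds:
\begin{enumerate}
\item[(a)] the search stops during the round;
\item[(b)] $\KL(\pi\|w_i)\le\KL(\pi\|w)-k\zeta$ for some $i$;
\item[(c)] $\omega(C_{12}(g))<2^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Once one of the conditions holds, it holds until the end of the round. Call a trial \emph{active} if none holds at its start. Call an active trial \emph{lucky} if it draws $z\in C_{12}(g)$ and then one of three things happens: the search stops, all $k$ steps succeed, or some step reports $y$ with $\sigma(C_{36}(y/\delta))<1/2$.

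An active trial draws such a $z$ with probability at least $2^{-s}$. A step that neither stops nor reports such a $y$ has a $\delta$-anchored $\sigma$, so it succeeds with probability at least $p$. Thus, given the past, an active trial is lucky with probability at least $2^{-s}p^k\ge2^{-2s}$.

A lucky trial of the first two kinds is the last active trial. Consider one of the third kind. By~\eqref{eq:center}, its ball has $\omega$-mass at least $2^{-s}$ and lies in $C_{36}(g)$ before the trial. After the trial, $C_{36}(g)\subseteq C_{36}(y/\delta)$, which misses more than half of that mass. So $\omega(C_{36}(g))$ drops by at least $2^{-s-1}$.

There are therefore at most $2^{s+1}+1\le2^{s+2}$ lucky trials, and the expected number of active trials is at most $2^{3s+2}$. If the round is not good, all $2^{3s+3}$ trials are active. Markov's inequality finishes the proof.
\end{proof}

The distribution $\omega_0$ records where the traffic of the optimal embedding can be found. For a set $\cB$ of oriented paths, put
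\[
\Phi(\cB)=\E\min\{1/3,\ \Pr[P\in\cB\mid a]\}.
\]
We call $\omega_0$ an \emph{$(s,\varphi)$-guide} if there are a set $\cB$ with $\Phi(\cB)\ge\varphi$ and a random vertex $Z$ on $P$ such that
\begin{equation}\label{eq:guide}
\mu(v):=\Pr[P\in\cB,\ P\text{ is short},\ Z=v]\le2^{8s}\omega_0(v)\qquad\text{for all }v.
\end{equation}
The uniform distribution is an $(s_0,1/3)$-guide: take all paths and $Z=a$.

\begin{lemma}\label{lem:guide}
With probability at least $2^{-10(S+s_0)}$, the search either stops or reaches the final steps with an $(s_1,1/4)$-guide $\omega_0$.
\end{lemma}

\begin{proof}
Put $\eta=\eta(s)=\frac1{100}\sqrt{s/s_0}+2/s$. Over the powers of two in $(s_1,s_0]$, these numbers add up to less than $0.035+1/64<1/12$.

Suppose that $\omega_0$ is an $(s,\varphi)$-guide. Fix its witnesses $\cB$, $Z$ and $\mu$ for as long as the scale is $s$. Consider a good round in which the search does not stop. Let $\cB_g$ be the set of paths with $c(P)>1$ or $g(P)>1$. We specify which moves are \emph{right}.

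\textbf{Case 1: condition (b) holds.} It is right to learn, with an index $i$ as in (b).

\textbf{Case 2: (b) fails and $\Phi(\cB_g)\ge\varphi-\eta$.} It is right to descend. A short path in $\cB_g$ has $g(P)>1$. On such a path choose link $e$ with probability $g_e/g(P)\le g_e$, and let the new $Z$ be a uniform endpoint of $e$. By~\eqref{eq:ref}, the new $\mu$ is at most $\nu_g$. By~\eqref{eq:par}, the distribution $\nu_g/\vol(g)$ is then an $(s/2,\varphi-\eta)$-guide.

\textbf{Case 3: (b) fails and $\Phi(\cB_g)<\varphi-\eta$.} Now (c) holds. It is right to focus, with any $z\in C_4(g)$. Consider the event
\[
P\in\cB\setminus\cB_g\quad\text{and}\quad\Pr[P\in\cB_g\mid a]<1/3 .
\]
Comparing the two minima for each value of $a$ shows that it has probability at least $\Phi(\cB)-\Phi(\cB_g)\ge\eta$. Paths outside $\cB_g$ are short and have $(c+g)$-length at most $2$. Since $a'$ is independent of $a$, the event implies $a\in C_2(g)$, and then $Z\in C_4(g)$. Therefore
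\[
\mu(C_4(g))\ge\eta,\qquad\omega_0(C_4(g))\ge\eta2^{-8s}\ge2^{-9s}.
\]
By~\eqref{eq:center} and (c), the ball of a right focus move has $\mu$-mass at least $\eta$ and $\omega$-mass below $2^{-s}$.

\smallskip
Suppose that all rounds so far were good and all moves right. Then $\omega_0$ is a guide with $\varphi\ge1/3-1/12=1/4$. A right descend move has $g\ne0$, because $\Phi(\cB_0)\le1/20$. We bound the sum of the scales by the type of move.

The values $k$ of the learn moves add up to at most $\zeta^{-1}\ln N$. By~\eqref{eq:par}, their scales add up to at most $2\zeta^{-1}\log_2(1/p)\ln N$. The descend moves contribute at most $2s_0$.

Suppose there were $J\ge1$ focus moves at scale $s$, and let $j(v)$ count their balls that contain $v$. Each normalization divides by at most $2$, so $\omega(v)\ge2^{sj(v)-J}\omega_0(v)$. Also $\sum_v\mu(v)j(v)\ge\eta J$, and the mass of $\mu$ lies in $[\eta,1]$. From~\eqref{eq:guide} and Jensen's inequality,
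\[
2^{8s+J}\ge\sum_v\mu(v)2^{sj(v)}\ge\eta\,2^{s\eta J}\ge2^{s\eta J-s}.
\]
As $s\eta\ge2$, this gives $J\le18/\eta$. All focus moves together thus contribute at most $\sum_s18s/\eta(s)\le1800\sum_s\sqrt{ss_0}\le6200s_0$.

The total is at most $S$, so such a search is never aborted. Including a last round in which it stops, its scales add up to at most $S+s_0$. By Lemma~\ref{lem:round} and the three cases, a round of scale $s$ stops, or is good and followed by a right move, with conditional probability at least $\frac12\cdot\frac13\cdot2^{-9s}\ge2^{-10s}$. The claim follows by induction on the unused part of $S+s_0$.
\end{proof}

\begin{lemma}\label{lem:anchor}
An $(s_1,1/4)$-guide $\omega_0$ is $\beta$-anchored for every $y\ge0$, where $\beta=2^{-8s_1}/20\le\delta/40$.
\end{lemma}

\begin{proof}
Let $\pi(A)\ge9/10$. With probability at least $\frac14-\frac1{20}-\frac1{10}=\frac1{10}$, the path $P$ lies in $\cB$, is short, and starts in $A$.

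Suppose the paths of this kind with $y(P)\le\delta$ have probability at least $1/20$. Each of them lies within $A^+$, so $\mu(A^+)\ge1/20$ and $\omega_0(A^+)\ge\beta$.

Otherwise, those with $y(P)>\delta$ have probability at least $1/20$. Take the shortest prefix of such a path whose $y$-length exceeds $\delta$. Each of its links starts within $\rho_{y/\delta}$-distance $2$ of $a$, and hence meets $A^+$. By~\eqref{eq:ref}, the sum of $u_ey_e$ over the links meeting $A^+$ is at least $\delta/20$. Thus $\nu_y(A^+)\ge\delta/40$.
\end{proof}

\begin{theorem}\label{thm:main}
For $\eps\in(0,1/2]$, there is a randomized algorithm with running time $N^{O(\eps^{-4}\log(1/\eps))}|I|^{O(1)}$ that, on every positive instance, finds with probability at least $1/2$ a single-path embedding with
\[
\load(e)\le(1+\eps)\capa(e)+2W\qquad\text{for all }e\in E.
\]
Its footprint is at most $CF$ if $m=1$, and at most $C\bigl(1+\frac{mb_1}{nb_2}\bigr)F$ for general $m$, where $C=4\cdot10^4$.
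\end{theorem}

\begin{proof}
Suppose that the search reaches the final steps with an $(s_1,1/4)$-guide. By Lemmas~\ref{lem:anchor} and~\ref{lem:learn}, each final step stops or succeeds with conditional probability at least $\beta/6$. They cannot all succeed, since $\KL(\pi\|w)\ge0$ and right moves never increase it. Together with Lemma~\ref{lem:guide}, the search stops with probability at least
\[
2^{-10(S+s_0)}(\beta/6)^{\zeta^{-1}\ln N+1}=N^{-O(\eps^{-4}\log(1/\eps))}.
\]
We repeat it often enough to raise this to $1/2$.

One search takes time polynomial in $|I|$ and $1/\eps$, because $s_0=O(\log(N/\eps))$. Bit lengths stay polynomial too: $w$ is only multiplied by bounded integer powers of one rational number and normalized, and it is the only part of the state that enters a linear program.

By the Product Lemma (Lemma~\ref{lem:product}), an accepted $w$ gives a fractional embedding with loads at most $(1+\eps)\capa(e)$ and footprint at most $20(1+\eps)\Gamma F\le7500F$. Part (a) of the Rounding Lemma (Lemma~\ref{lem:rounding}) completes the proof.
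\end{proof}

\subsection{Approximation scheme in quasi-polynomial time}

The constant $C$ comes from replacing a point of $\pi$ by a nearby point, and from rounding along a tree. We can avoid the first loss with more time, and the second with a larger additive term.

\begin{theorem}\label{thm:quasi}
Let $m=1$ and $\eps\in(0,1/2]$. There is a randomized algorithm with running time $N^{O(\eps^{-4}\log N)}|I|^{O(1)}$ that, on every positive instance, finds with probability at least $1/2$ a single-path embedding of footprint at most $(1+\eps)F$ with
\[
\load(e)\le(1+\eps)\capa(e)+O\bigl(\eps^{-2}W\log(N/\eps)\bigr)\qquad\text{for all }e\in E.
\]
\end{theorem}

\begin{proof}
Use $\Gamma=1/20$. Start from the uniform $w$ and perform $\lfloor\zeta^{-1}\ln N\rfloor+1$ steps with uniform $\sigma$. Apply the Test Lemma (Lemma~\ref{lem:test}) with $\chi=\delta$. Whenever $w$ is rejected, it shows that $h_1$ or $h_2$ is useful, or that $h_3$ is useful for some $z$. So each step stops or succeeds with probability at least $1/(6N)$, and a run stops with probability $N^{-O(\eps^{-4}\log N)}$. Repeat the run, and apply Lemmas~\ref{lem:product} and~\ref{lem:rounding}(b). The factors multiply to at most $(1+\delta)^2(1+532\delta)\le1+\eps$.
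\end{proof}

\subsection{Hardness of stronger guarantees}

\begin{theorem}\label{thm:hard}
Consider randomized polynomial-time algorithms on positive instances with unit lengths.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, none achieves loads at most $\frac{21}{20}\capa(e)+W/10$, even for $m=1$ on a star.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, none achieves footprint $O(F)$ for $m=3$, even ignoring capacities.
\item[(c)] Under the randomized Exponential Time Hypothesis, none achieves footprint $(2-\eps)F$ for a fixed $\eps>0$, even without chunks and ignoring capacities.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take an instance of Exact Cover by 3-Sets~\cite{gj} with $3q$ elements and $k\ge q\ge16$ sets, which together cover all elements. Build a star with a three-slot leaf for each set and no slot at the hub. Each element is a chunk type, with replicas at the sets containing it. Another $2(k-q)$ chunk types are stored at the hub. Put $n=\tau=2k+q$, $b_1=n$, $b_2=2$, and give all links capacity $6n$. Then $W=3n$, and the permitted load is $6.6n$.

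Given an exact cover, place three nodes at each of its leaves and two at every other leaf. The latter nodes read from the hub. The loads are $6(n-3)$ and $4(n-2)+2n$, so this is feasible.

Conversely, every embedding fills at least $q$ leaves and has no idle node. A full leaf that imports a chunk has load at least $7n-18>6.6n$. So within the permitted load, each full leaf processes its own three elements, and the full leaves form an exact cover.

(b) Use the same star with one slot per leaf, no chunks at the hub, $n=q$ and $b_2=1$. An exact cover gives footprint $F=q(q-1)$. Without one, some chunk must move, and the footprint is at least $b_1$. Take $b_1=q^3$.

(c) Manurangsi~\cite{manurangsi} shows that, under the hypothesis, one cannot distinguish in polynomial time graphs with a $k$-clique from graphs in which every $k$ vertices span $o(k^2)$ edges. Give each vertex one slot, add a slotless vertex adjacent to all others, and put $n=k$, $b_2=1$ and all capacities $k^2$. The optimal footprint is $\binom k2$ in the first case, and at least $(2-o(1))\binom k2$ in the second.
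\end{proof}

\section{The Learning and Rounding Lemmas}

In the first two lemmas, $w$ is rejected and $y,\kappa,\psi,\ell,d$ are its prices. From~\eqref{eq:ref} and $\vol(y)+\Gamma\kappa=1$,
\begin{equation}\label{eq:value}
\ip\ell{t^*}+d(\pi,\pi)\le\vol(y)+\kappa/20=1-(\Gamma-\tfrac1{20})\kappa .
\end{equation}
A test $h$ is \emph{useful} if $\ip h{w-\pi}>\delta$. Put $\Delta(z)=\ip{\bar d(\cdot,z)}{w-\pi}$, so that $h_3$ is useful exactly when $\Delta(z)>\delta$.

\begin{lemma}[Test Lemma]\label{lem:test}
Let $\Gamma\ge1/20$.
\begin{enumerate}
\item[(a)] A step that chooses a useful test succeeds.
\item[(b)] If neither $h_1$ nor $h_2$ is useful, and $\ip\Delta\pi\le\chi\le9/10$, then $\chi>176\delta+(\Gamma-\frac1{20})\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\hat h=\lfloor2h/\delta\rfloor$ and $\alpha=\ln(1+\delta^4/4)\in[\delta^4/8,\delta^4/4]$. Then $|\hat h|\le2/\delta^2$ and $\ip{\hat h}{w-\pi}>1$. By Hoeffding's lemma, $\KL(\pi\|w)$ changes by
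\[
\alpha\ip{\hat h}\pi+\ln\ip{e^{-\alpha\hat h}}w\le-\alpha+2\alpha^2/\delta^4\le-\alpha/2\le-\zeta .
\]

(b) We evaluate~\eqref{eq:dual} at $(\pi,t^*)$ and at a pair $(x',D)$ obtained by removing the outliers of $w$. The assumptions and~\eqref{eq:value} give $\bar d(w,\pi)\le\bar d(\pi,\pi)+\chi$ and
\begin{equation}\label{eq:ww}
\bar d(w,w)\le\bar d(\pi,\pi)+\chi+\delta\le2 .
\end{equation}
Since $d(\pi,\pi)+\bar d(w,\pi)\le3$, there is a vertex $z_0$ for which $r=d(\cdot,z_0)$ satisfies
\[
\ip r\pi\le3,\qquad\ip{\min\{r,R\}}w\le3 .
\]
Let $T=\{v:r(v)\le R/2\}$. By Markov's inequality, $\pi(T)$ and $w(T)$ are at least $1-6\delta$. Let $x'$ be $w$ conditioned on $T$. Then $(x',x'\otimes x')$ is admissible.

The set $\{r\le7\}$ has $w$-mass above $1/2$, so it meets both $\{\psi\ge0\}$ and $\{\psi\le0\}$. Hence $|\psi(z_0)|\le7$, and $|\psi|\le r+7$ everywhere. In particular, $\psi=\bar\psi$ on $T$. Also $d=\bar d$ on $T\times T$.

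\textbf{Outliers of $\pi$.} Let $\xi=(\psi-R)_+$. Then $\psi-\bar\psi\le\xi\le r$, and $\xi$ vanishes on $T$. For $v\notin T$ and $v'\in T$,
\[
\xi(v)\le(d-\bar d)(v,v')+r(v')+7 .
\]
Summing with weights $2\pi(v)\pi(v')$ gives $2\pi(T)\ip\xi\pi\le(d-\bar d)(\pi,\pi)+120\delta$. Moreover, $2(1-\pi(T))\ip\xi\pi\le36\delta$. Thus
\begin{equation}\label{eq:outpi}
2\ip{\psi-\bar\psi}\pi\le(d-\bar d)(\pi,\pi)+156\delta .
\end{equation}

\textbf{Outliers of $w$.} Let $X=\ip{\bar\psi}w-\ip\psi{x'}$. For $v\notin T$ and $v'\in T$,
\[
\bar\psi(v)-\psi(v')\le\min\{d(v,v'),\,R+r(v')+7\}\le\bar d(v,v')+r(v')+7 .
\]
Summing with weights $2w(v)w(v')$ gives $2w(T)X\le Y+120\delta$. Here $Y\ge0$ is the contribution to $\bar d(w,w)$ of the pairs with exactly one vertex in $T$. The pairs inside $T$ contribute $w(T)^2d(x',x')$. As $w(T)^{-2}\le1+15\delta$, we get
\begin{equation}\label{eq:outw}
2X+d(x',x')\le(1+15\delta)\bigl(\bar d(w,w)+120\delta\bigr)\le\bar d(w,w)+165\delta .
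\end{equation}

Finally, $2\ip{\bar\psi}{\pi-w}\le2\delta$, because $h_2$ is not useful. Adding this to~\eqref{eq:outpi} and~\eqref{eq:outw}, and using~\eqref{eq:ww}, gives
\[
2\ip\psi{\pi-x'}+d(x',x')\le d(\pi,\pi)+\chi+324\delta .
\]
Now~\eqref{eq:dual} and~\eqref{eq:value} yield $1+500\delta<1-(\Gamma-\frac1{20})\kappa+\chi+324\delta$.
\end{proof}

The next lemma explains why we sample from the prices. If $\Delta$ varies much over the optimal placement, the optimal paths must cross expensive links on their way out of the region where $\Delta$ is large. So $\nu_y$ has mass in that region.

\begin{lemma}[Learning Lemma]\label{lem:learn}
Let $\Gamma=250$ and $0<\beta\le\delta$. If $\sigma$ is $\beta$-anchored for $y$, the step succeeds with probability at least $\beta/6$.
\end{lemma}

\begin{proof}
Let $U=\{z:\Delta(z)>\delta\}$. If $h_1$ or $h_2$ is useful, or if $(\sigma+\nu_y)(U)\ge\beta$, the claim follows from Lemma~\ref{lem:test}(a), since $\sigma+\nu_y$ has mass at most $2$. Suppose that none of these holds.

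Put $\theta=\delta+\kappa\le\frac1{2000}+\frac1{250}$ and $A=\{z:\Delta(z)>73\theta\}$. The function $\Delta$ is $2$-Lipschitz for $d$, and $d\le\theta\rho_{y/\delta}$. Hence $A^+\subseteq U$. As $\sigma$ is anchored, $\pi(A)<9/10$.

The function $G=(\Delta-73\theta)_+$ vanishes outside $A$. Along a link $e$ it changes by at most $2\ell_e$, and it changes only if $e$ meets $U$. The independence of $a$ and $a'$, together with~\eqref{eq:ref}, gives
\[
\tfrac1{10}\ip G\pi\le\E\bigl[G(a)\mathbf 1_{a'\notin A}\bigr]\le2\,\E\sum_{e\in P,\ e\cap U\ne\emptyset}\ell_e\le2\bigl(2\nu_y(U)+\kappa/20\bigr)\le4\theta .
\]
So $\ip\Delta\pi\le113\theta\le9/10$. This contradicts Lemma~\ref{lem:test}(b) with $\chi=113(\delta+\kappa)$.
\end{proof}

A \emph{fractional embedding} consists of $(x,t)\in Q$ and a routing of $x\otimes x$ with link loads $f$. Its load on $e$ is $B(t_e+f_e)$, and its footprint is $20F\ip c{t+f}$.

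We twice use the following way of \emph{moving endpoints}. Suppose $x'\otimes x'$ is routed with loads $f$, and a flow from $x$ to $x'$ has loads $f'$. Then $x\otimes x$ can be routed with loads at most $f+2f'$: decompose the flow into paths, and let the two endpoints follow it independently.

\begin{lemma}[Product Lemma]\label{lem:product}
From an accepted $w$, one can compute in polynomial time a fractional embedding with $t+f\le(1+532\delta)u$ and $\ip c{t+f}\le(1+532\delta)\Gamma$.
\end{lemma}

\begin{proof}
Put $\gamma=7\delta$. For $x'(v)>0$, the distribution $p_v=D(v,\cdot)/x'(v)$ is at most $(1+\gamma)w$. By symmetry of $D$, so is $x'=\sum_vx'(v)p_v$. It follows that
\[
\sum_z\min\{p_v(z),p_{v'}(z)\}\ge1-\gamma,\qquad\sum_z(x'(z)-p_v(z))_+\le\gamma .
\]
Thus the symmetric matrix $D'=(x'\otimes x'-D)_+$ has row sums at most $\gamma x'$.

Route $\min\{D,x'\otimes x'\}$ as in the routing of $D$. Route $D'(v,v')$ in two legs, through a vertex $z$ chosen in proportion to $\min\{p_v(z),p_{v'}(z)\}$. The first legs form a demand of at most $\frac\gamma{1-\gamma}D$, and so do the second legs. This routes $x'\otimes x'$ with loads at most $(1+3\gamma)f^2$. Moving endpoints gives $f\le2f^1+(1+21\delta)f^2$. Now apply~\eqref{eq:lp} and $(1+21\delta)(1+500\delta)\le1+532\delta$.
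\end{proof}

For rounding we use two known facts. The first is \emph{flow integrality}. A single-commodity flow with integral supplies and demands can be rounded up or down on every arc, in polynomial time and without increasing a given linear cost. We always cancel opposite flows first, so a link gains less than one unit.

The second is \emph{swap rounding}~\cite{cvz}. Given a convex combination of bases of a matroid, it produces in polynomial time a random base with the same marginals, in which any two elements are nonpositively correlated. Moreover, if $Y$ is the weight of the base for fixed weights in $[0,1]$, then $\Pr[Y\ge(1+\delta)M]\le e^{-\delta^2M/3}$ for all $M\ge\E Y$.

\begin{lemma}[Rounding Lemma]\label{lem:rounding}
Suppose a fractional embedding has loads $L_e$ and footprint $F_0$. In time polynomial in its size, $|I|$ and $1/\delta$, one can find single-path embeddings as follows.
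\begin{enumerate}
\item[(a)] The loads are at most $L_e+2W$. The footprint is at most $5F_0$ if $m=1$, and at most $\bigl(5+\frac{4mb_1}{nb_2}\bigr)F_0$ in general.
\item[(b)] If $m=1$, then with probability at least $9/10$ the loads are at most $(1+\delta)^2L_e+O(\delta^{-2}W\log(N/\delta))$ and the footprint is at most $(1+\delta)F_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Once the placement is integral, a split inter-connect can be made single-path. For each node $i$, its unit flows to the nodes $j>i$ form one single-source flow. Round this flow and decompose it into paths. Over all $i$, this adds at most $nb_2$ to each load and nothing to the footprint. It remains to round the placement and the chunk flow.

(a) Choose a vertex $z$ minimizing $\Lambda=\sum_vx(v)\rho_0(v,z)$. Then $\Lambda\le\rho_0(x,x)\le\ip cf$. Take a shortest-path tree for $c$ rooted at $z$, and let $V_e$ be the set of vertices below its link $e$. Form the \emph{placement flow}: for each $v$, send $nx(v)$ units through a \emph{slot arc} of capacity $\slots(v)$ into vertex $v$ of a separate copy of the tree, and from there to the root.

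Any rounding of this flow gives a placement $\hat x$ with $|\hat x(V_e)-x(V_e)|\le1/n$. Put $\hat\Lambda=\sum_v\hat x(v)\rho_0(v,z)$. The tree flow between $x$ and $\hat x$ has loads $f'$ with
\[
f'_e\le1/n,\qquad\ip c{f'}\le\sum_ec_e\bigl(x(V_e)+\hat x(V_e)\bigr)=\Lambda+\hat\Lambda .
\]
Moving endpoints routes $\hat x\otimes\hat x$ with loads at most $f+2f'$. This adds bandwidth at most $2B/n=nb_2$ per link.

\textbf{Case $m=1$.} Feed the chunk flow absorbed at $v$ into the slot arc of $v$. Supply the remainder from a source of $n-\tau$ idle units that is joined to all slot arcs. The chunk flow and the placement flow now form a single flow. Round it so that the new chunk loads $B\hat t$ satisfy $\ip c{\hat t}+2\hat\Lambda\le\ip ct+2\Lambda$. This selects replicas, assigns them to distinct nodes along paths, and adds at most $b_1$ per link. Furthermore,
\[
\ip c{\hat t+f+2f'}\le\ip c{t+f}+4\Lambda\le5\ip c{t+f}.
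\]

\textbf{Case $m\ge2$.} Round the placement flow alone, fed from one source, so that $\hat\Lambda\le\Lambda$. Let the absorbed chunks follow the tree flow from $x$ to $\hat x$. There are at most $mn$ chunks per unit of mass. So $v$ ends with at most $mn\,\hat x(v)$ chunks, and each link carries at most $m$ more. Now round the chunk flow without increasing its cost. Chunk loads have grown by at most $(m+1)b_1\le2mb_1$. The quantity $\ip c{t+f}$ has grown by at most
\[
\Bigl(2+\frac{mnb_1}B\Bigr)\ip c{f'}\le\Bigl(4+\frac{4mb_1}{nb_2}\Bigr)\Lambda .
\]

In both cases, the total added load is at most $2mb_1+2nb_2=2W$.

(b) Take the network of the chunk flow, with its arc values rounded up as capacities. Add the source of idle units, and one unit-capacity arc from $v$ to a common sink for every slot of $v$. Among the flows that put $nx(v)/\slots(v)$ on each such slot arc, choose one of least transport footprint.

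By duality, there are prices on the slot arcs for which this flow minimizes transport footprint plus price among all flows of value $n$. The minimizers form a face, which is again a flow polytope with integral arc bounds. The boundary vectors of such flows form an integral base polyhedron, and so do its sections at fixed integer coordinates~\cite{fujishige}. The projection of the face to the slot arcs is therefore the base polytope of a matroid. Flow computations test for bases and decompose our point into bases.

Apply swap rounding, and extend the resulting base to an integral flow in the face. Chunk loads grow by at most $b_1$. On the face, the transport footprint is an affine function of the slot values, so its expectation is preserved.

Let $X_v$ be the number of nodes placed at $v$. Let $\phi_e(v,v')\in[0,1]$ be the fraction of the flow between $v$ and $v'$ that uses $e$ in the given routing. We may assume that $\phi_e$ is symmetric and zero on the diagonal. Using the same fractions, the new inter-connect load is
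\[
\tfrac{b_2}2\sum_{v,v'}X_vX_{v'}\phi_e(v,v').
\]
By nonpositive correlation, its expectation is at most $Bf_e$. The expected footprint is thus at most $F_0$, and the footprint is at most $(1+\delta)F_0$ with probability at least $\delta/2$.

Put $K=6\delta^{-2}\ln(4N^3/\delta)$ and $\phi_e(v,x)=\sum_{v'}\phi_e(v,v')x(v')$. Apply the tail bound with $M=\E Y+K/2$ to at most $N^3$ sums. Except with probability $\delta/4$, all links $e$ and all $v$ in the support of $x$ satisfy
\[
\sum_{v'}X_{v'}\phi_e(v,v')\le(1+\delta)n\,\phi_e(v,x)+K,\qquad
\sum_{v'}X_{v'}\phi_e(v',x)\le(1+\delta)nf_e+K .
\]
These bound the inter-connect load by $(1+\delta)^2Bf_e+2nb_2K$. Both guarantees hold together with probability at least $\delta/4$, and they can be checked. So $O(1/\delta)$ attempts suffice.
\end{proof}

\section{Related Work}

Virtual clusters were introduced by Ballani et al.~\cite{oktopus}. The model with replica selection is due to Fuerst, Pacut and Schmid~\cite{fps15}. Its variants on trees were classified into polynomial and NP-hard ones in~\cite{icnp,tcs}, and the reductions in Theorem~\ref{thm:hard}(a) and (b) follow the style of that work. Without chunks, Dutta et al.~\cite{dkps} minimize congestion on trees by dynamic programming.

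For general graphs, Rost, Fuerst and Schmid~\cite{stars} use flows to embed a cluster optimally when all its traffic passes through one logical switch. Such a star cannot replace the clique, since there may be no vertex that can carry all the traffic. The closest work is that of Bansal, Lee, Nagarajan and Zafer~\cite{blnz}, who approximate the congestion of uniform clique workloads within a polylogarithmic factor, without replica selection. Their guarantee is purely multiplicative, so ours does not subsume it on links much thinner than $W$. Embedding arbitrary request graphs is hard under many combinations of constraints~\cite{rs}.

Several of our tools are known. Our step is a multiplicative-weights update~\cite{ahk}, used to learn a distribution from distinguishing tests as in~\cite{hr}. Guessing logarithmically many samples to handle a quadratic objective, as in Theorem~\ref{thm:quasi}, goes back to~\cite{lmm,barman}. Routing through an intermediate vertex is due to Valiant and Brebner~\cite{vb}, and rounding along a spanning tree resembles the grouping of~\cite{cks}. Our rounds add dual lengths until the relevant balls become light, an idea taken from length-constrained expander decompositions~\cite{hrg}. Our contribution is to sample the tests from the dual prices and from a guide, and to find the guide at polynomial total cost while keeping the footprint bounded.

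\section{Summary and Conclusion}

With one chunk per node, the footprint of a virtual cluster with replica selection can be approximated within a constant in every undirected network. This takes randomized polynomial time for fixed $\eps$, and loads of at most $(1+\eps)\capa(e)+2W$. With quasi-polynomial time and a logarithmically larger additive term, the footprint factor becomes $1+\eps$.

The constants and exponents are far too large for direct use. The best polynomial-time footprint factor lies between $2$ (under the hypothesis of Theorem~\ref{thm:hard}(c)) and $4\cdot10^4$. Our proofs do not cover directed links or switch capacities.

\end{document}
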